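# Three phases of the randomization p-value for a mean vector in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a fixed level, the sign-flip test for a high dimensional mean vector has the limiting local power of the oracle test, which uses the same statistic and its true null distribution. We compare the two p-values on the exponential scale. We take normal data for which $\lambda_{\max}(\Sigma)$ and $\mu^T\mu$ are $O\{(\mathrm{tr}\Sigma^2/n)^{1/2}\}$. Under regularity conditions on the spectrum, the comparison is governed by two explicit numbers $s$ and $b$. If neither exceeds one, the p-values have the same exponent. If $s<1<b$, the randomization p-value is exponentially larger than the oracle p-value. If $b\le 1<s$, it is exponentially *smaller*. For a class of alternatives that includes every direction of $\mu$ when $\Sigma$ is spherical, we compute the exponent at every signal strength. It is a mutual information, and no test that is valid under symmetry has a better worst-case exponent. When $n\lambda_{\max}^2(\Sigma)/\mathrm{tr}\Sigma^2\to0$, the same formula holds for independent, possibly asymmetric, innovations with bounded fourth moments.

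*Keywords:* Randomization test, High dimension, Bahadur slope, Phase transition, Spin glass

## 1. Introduction

Suppose we observe independent copies $X_1,\dots,X_n$ of a random vector in $\mathbb R^p$ with mean $\mu$ and covariance $\Sigma$, and wish to test
$$H_0:\mu=0_p\quad\text{versus}\quad H_1:\mu\ne0_p .$$
For large $p$, the work of Bai and Saranadasa (1996) and Chen and Qin (2010) leads to the statistic
$$T(X_1,\dots,X_n)=\sum_{j<i}X_i^TX_j .$$
Wang and Xu (manuscript) calibrate $T$ by changing the signs of the observations at random. They show that at a fixed level this gives the local power of the asymptotic test. They also find that the signal inflates the critical value when $\mu^T\mu\gg(\mathrm{tr}\Sigma^2)^{1/2}$, and they warn of a loss of power. At a fixed level, however, both tests are consistent against such alternatives, so the loss does not show in the limit.

We ask when the loss begins, how large it is, and whether it is always a loss. The natural quantity to study is $-n^{-1}\log(\text{p-value})$, as in Bahadur (1971). This scale also arises in multiple testing. With $40$ observations and $10^4$ gene sets, the Bonferroni level $5\times10^{-6}$ is about $e^{-0.3n}$.

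Several papers treat the power of randomization tests. Jing (1994) compared the Bahadur slopes of permutation and bootstrap tests in one dimension. In high dimension, Kim et al. (2022) and Dobriban (2022) obtained minimax separation rates up to constants. Wang and Xu (2022) and Wang (2027) obtained limiting powers at fixed levels under strong dependence. The leakage of signal into the randomization distribution is discussed by Dobriban (2022) and Koning (2023). These results do not give the exponent of the p-value in high dimension, and we know of no earlier result that does.

Our starting point is that $T(\epsilon_1X_1,\dots,\epsilon_nX_n)$ is the energy of a spin glass with spins $\epsilon_i$. The p-value is the proportion of configurations whose energy is at least that of $(1,\dots,1)$. For normal data and under the conditions of Section 2, we show that a paramagnetic, a ferromagnetic and a glassy regime correspond to a tie, a loss and a gain against the oracle. All three occur already at $\mu^T\mu\asymp(\mathrm{tr}\Sigma^2/n)^{1/2}$, far below the scale at which the fixed-level theory notices the signal.

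The main outside input is the relative entropy formula of Behne and Reeves (2022), which extends those of Deshpande et al. (2017) and Miolane (2017). We also use ideas of Nishimori (1981), Guerra (2001), Chatterjee (2007) and Achlioptas and Coja-Oghlan (2008), as indicated in the proofs. For $\mu=0$ and spherical $\Sigma$, the energy is that of the Hopfield model with Gaussian patterns. Camilli et al. (2026) solved that model and obtained the spherical case of our Lemma 5. Zhao (2011) studied the Hopfield free energy for $p\gg n$.

Section 2 defines the p-values and states the assumptions. Section 3 gives the results, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Randomization Test

Write $\mathrm P_\epsilon$ and $\mathrm E_\epsilon$ for probability and expectation over a uniform $\epsilon\in\{-1,1\}^n$, with the data fixed. The randomization p-value is
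$$p_R=\mathrm P_\epsilon\{T(\epsilon_1X_1,\dots,\epsilon_nX_n)\ge T(X_1,\dots,X_n)\}.$$
Rejecting when $p_R\le\alpha$ has level $\alpha$ whenever $X_1$ and $-X_1$ have the same law. The oracle p-value $p_O$ is the upper tail probability of the observed $T$ under independent sampling from $N(0,\Sigma)$.

Let $\sigma_k$ be the eigenvalues of $\Sigma$, and let $\mu_k$ be the coordinates of $\mu$ in a corresponding orthonormal eigenbasis. Define
$$\nu_n=\frac1n\sum_k\sigma_k^2\delta_{\sigma_k},\qquad \rho_n=\sum_k\mu_k^2\delta_{\sigma_k},\qquad w_t(x)=\frac{t}{1-tx}.$$
As $n\to\infty$, we assume that
$$\bar\sigma:=\limsup\lambda_{\max}(\Sigma)<\infty,\qquad \nu_n\to\nu,\qquad\rho_n\to\rho\quad\text{weakly},\tag{1}$$
where $\nu$ and $\rho$ are nonzero finite measures. We also assume that
$$\int w_\theta\,d\nu=\rho(\mathbb R)\quad\text{for some }\theta>0\text{ with }\theta\bar\sigma<1 .\tag{2}$$

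Both p-values are scale invariant, so the data may be rescaled to make $\mathrm{tr}\Sigma^2=n$. Up to subsequences, (1) then says that $\lambda_{\max}(\Sigma)$ is at most of the order of $(\mathrm{tr}\Sigma^2/n)^{1/2}$, and that $\mu^T\mu$ is exactly of that order. It allows both $p\asymp n$ and $p\gg n$. Condition (2) is automatic if $\bar\sigma=0$ or if $\nu$ has an atom at $\bar\sigma$.

Put $\psi_G(y)=\{y-\log(1+y)\}/2$. For $t\ge0$ with $t\bar\sigma<1$, let
$$\Lambda(t)=\int\frac{\psi_G(-tx)}{x^2}\,\nu(dx),\qquad s(t)=\int w_t^2\,d\nu,\qquad b(t)=\int w_t\,d\rho .$$
Here and below, integrands are extended to $x=0$ by continuity. Since $\Lambda'(t)=\frac12\int w_t\,d\nu$, the function $\Lambda$ is strictly convex. Set
$$\tau=\Lambda'(\theta)=\rho(\mathbb R)/2,\qquad J=\theta\tau-\Lambda(\theta),\qquad s=s(\theta),\qquad b=b(\theta).$$
The number $s$ depends on $\mu$ only through its length, whereas $b$ also depends on its direction.

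Let $\mathbf X$ be the $n\times p$ data matrix, and let $A$ be $n^{-1}\mathbf X\mathbf X^T$ with its diagonal set to zero. The energy and the free energy are
$$H(\epsilon)=\tfrac12\epsilon^TA\epsilon=n^{-1}T(\epsilon_1X_1,\dots,\epsilon_nX_n),\qquad F_n(t)=n^{-1}\log\mathrm E_\epsilon e^{tH(\epsilon)} .$$
Thus $p_R=\mathrm P_\epsilon\{H(\epsilon)\ge H(\mathbf 1)\}$, where $\mathbf 1$ is the vector of ones.

## 3. Asymptotic properties

We begin with the comparison of the two p-values.

**Theorem 1.** *Suppose $X_i\sim N(\mu,\Sigma)$ and (1), (2) hold. Then $-n^{-1}\log p_O\xrightarrow{P}J$. Moreover:*

*(i) If $s\le1$ and $b\le1$, then $-n^{-1}\log p_R\xrightarrow{P}J$.*

*(ii) If $b\le1<s$, then $\Pr(-n^{-1}\log p_R\ge J+\delta)\to1$ for some $\delta>0$.*

*(iii) If $s<1<b$, then $\Pr(-n^{-1}\log p_R\le J-\delta)\to1$ for some $\delta>0$.*

**Corollary 1.** *In case (ii), there is an $r>0$ such that at level $e^{-rn}$ the power of the randomization test tends to one and that of the oracle test tends to zero. In case (iii), there is an $r>0$ for which the reverse holds.*

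**Remark 1.** The threshold for a tie is sharp. Lengthen $\mu$ in a fixed direction, within the range of (2). Then $s$ and $b$ increase continuously and strictly. If one of them reaches one before the other, the tie ends exactly there. It is followed by a gain if $s$ arrives first, and by a loss if $b$ does. The gain does not contradict the Neyman–Pearson lemma, because $T$ is not the likelihood ratio against the given $\mu$.

Next we compute the exponent beyond the threshold. Call the alternative *matched* if
$$\rho(dx)=w_\theta(x)\,\nu(dx).\tag{3}$$
In that case $s=b$. Condition (3) holds for every direction of $\mu$ if $\Sigma$ is spherical or if $\bar\sigma=0$. With $Z\sim N(0,1)$ and $0\le q\le1$, define
$$\psi(y)=\mathrm E\log\cosh(y+\sqrt yZ)-\frac y2,\qquad\Psi(q)=\sup_{y\ge0}\Big\{\frac{qy}2-\psi(y)\Big\},$$
$$\Xi_t(q)=\int\frac{\psi_G\{qxw_t(x)\}}{x^2}\,\nu(dx),\qquad D(t)=\max_{0\le q\le1}\{\Xi_t(q)-\Psi(q)\}.$$

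**Theorem 2.** *Suppose $X_i\sim N(\mu,\Sigma)$ and (1), (2), (3) hold. Then*
$$-n^{-1}\log p_R\xrightarrow{P}I:=J-D(\theta).$$
*The loss $D(\theta)$ is zero if $s\le1$ and positive if $s>1$.*

Hence the power at level $e^{-rn}$ tends to one if $r<I$, and to zero if $r>I$. The next theorem shows that the loss cannot be removed by using another statistic or a subgroup of sign changes.

**Theorem 3.** *Fix $\Sigma=\Sigma_n$, $\nu$ and $\rho$ as in Theorem 2, and let $r>I$. Let $\phi_n$ be any tests, possibly depending on $\Sigma$ and $\rho$, whose rejection probability is at most $e^{-rn}$ for independent sampling from every law symmetric about zero. Then there are mean vectors $\mu$ with $\rho_n\to\rho$ such that the power of $\phi_n$ under $N(\mu,\Sigma)$ tends to zero.*

**Remark 2.** The proofs identify $I$ as the mutual information per observation between the data and the labels in a two-component normal mixture with a random centre. This is the model $Q_\theta$ of the Appendix.

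When the effective dimension is much larger than $n$, normality is unnecessary.

**Theorem 4.** *Let $X_i=\mu+\Gamma Z_i$ with $\Gamma\Gamma^T=\Sigma$. Suppose the $Z_i$ are iid and have independent coordinates with mean zero, variance one and uniformly bounded fourth moments. If*
$$\frac{n\lambda_{\max}^2(\Sigma)}{\mathrm{tr}\Sigma^2}\to0\qquad\text{and}\qquad\frac{n(\mu^T\mu)^2}{\mathrm{tr}\Sigma^2}\to\lambda\in(0,\infty),$$
*then*
$$-n^{-1}\log p_R\xrightarrow{P}I(\lambda)=\min_{y\ge0}\Big\{\frac\lambda4+\frac{y^2}{4\lambda}-\psi(y)\Big\}.$$
*Here $I(\lambda)=\lambda/4$ if $\lambda\le1$, and $I(\lambda)<\lambda/4$ if $\lambda>1$.*

**Remark 3.** Theorem 4 concerns power. We do not claim that the test keeps an exponentially small level when the innovations are asymmetric.

## 4. Examples

**Example 1.** Consider normal data in the regime of Theorem 4. Then $J=\lambda/4$ and $s=b=\lambda$, and the oracle test at level $e^{-rn}$ has detection boundary $\lambda=4r$. For $r<1/4$ the randomization test has the same boundary. For $r>1/4$ we have $I(4r)<r$, and by Theorem 3 no test that is valid under symmetry attains that boundary uniformly over the direction of $\mu$. The critical level is therefore $e^{-n/4}$.

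**Example 2.** Let $\Sigma$ be spherical, with $p/n\to\gamma\in(0,\infty)$ and $\lambda$ as above. Then $s=b=\lambda$ and
$$J=\gamma\psi_G\big(\sqrt{\lambda/\gamma}\big),\qquad I=J-\max_{0\le q\le1}\big\{\gamma\psi_G\big(q\sqrt{\lambda/\gamma}\big)-\Psi(q)\big\}.$$

**Example 3.** Let $p=n+1$ and $\Sigma=\mathrm{diag}(I_n,\kappa)$. Let $\mu$ lie along the last axis, with $\mu^T\mu=\omega$. If $\kappa\omega<1+\omega$, then
$$\theta=\frac{\omega}{1+\omega},\qquad J=\psi_G(\omega),\qquad s=\omega^2,\qquad b=\frac{\omega^2}{1+\omega-\kappa\omega}.$$

- For $\kappa=3/2$, there is a tie for $\omega\le(\sqrt{17}-1)/4$ and a loss for $(\sqrt{17}-1)/4<\omega<1$.
- For $\kappa=1/2$, there is a tie for $\omega\le1$ and a gain for $1<\omega\le(\sqrt{17}+1)/4$. Since $p_R\ge2^{1-n}$, there is a loss once $\psi_G(\omega)>\log2$.

In the second case, a signal of increasing length passes through all three phases. The oracle exponent is the same in both cases, so a single eigenvalue decides whether randomization first helps or hurts.

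## 5. Concluding Remarks

For normal data satisfying (1) and (2), randomization costs nothing on the exponential scale up to an explicit signal strength. Just beyond it, randomization can be better or worse than knowing the null distribution. For matched alternatives, the loss is exactly the price of validity under all symmetric laws.

Our results leave open the unmatched alternatives with $s\ge1$ and $b>1$, and they do not give the size of the gap in Theorem 1(ii) and (iii). They also concern the exact p-value. A Monte Carlo version needs at least $1/\alpha-1$ draws to reject at level $\alpha$.

## 6. Appendix

Positive constants $c$ and $C$ do not depend on $n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The Gibbs measure at $t$ is the law proportional to $e^{tH}$. Brackets $\langle\cdot\rangle$ denote an average over the measure under discussion, and $R=\epsilon^T\epsilon'/n$ for two independent draws from it.

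*From free energy to tail probability.* Part (a) below is the usual exponential tilting argument. Part (b) uses the pseudo-likelihood score, whose variance was bounded by Chatterjee (2007).

**Proposition 1.** *Let $H_n$ be real random variables and $F_n(t)=n^{-1}\log\mathrm Ee^{tH_n}$. Suppose $F_n\to F<\infty$ near $\theta>0$, and that $F$ is differentiable at $\theta$ with $F'(\theta)=\tau>0$.*

*(a) If $F$ is strictly convex near $\theta$ and $x_n\to\tau$, then $-n^{-1}\log\Pr(H_n\ge nx_n)\to\theta\tau-F(\theta)$.*

*(b) If $H_n=\epsilon^TA\epsilon/2$, where $A=A_n$ is nonrandom and symmetric with zero diagonal and $\|A\|\le K$, then $F$ is strictly convex near $\theta$.*

*Proof.* (a) Chernoff's inequality gives the upper bound on the probability. For $t>\theta$, it also shows that under the law tilted by $e^{tH_n}$, the variable $H_n/n$ concentrates on $[F'_-(t),F'_+(t)]$. Since $F'_-(t)>\tau$,
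$$\liminf n^{-1}\log\Pr(H_n\ge nx_n)\ge F(t)-tF'_+(t).$$
Let $t\downarrow\theta$.

(b) By convexity, $F_n'(t)\ge\tau/2$ for all $t$ near $\theta$ and all large $n$. Put $\ell=A\epsilon$, $d_i=\epsilon_i-\tanh(t\ell_i)$ and
$$\Phi(x)=x^TAx-\sum_i(Ax)_i\tanh\{t(Ax)_i\},$$
so that $\Phi(\epsilon)=\sum_i\ell_id_i$. Under the Gibbs measure, $d_i$ has mean zero given the other spins, and $\ell_i$ does not involve $\epsilon_i$. Hence $\langle\Phi\rangle=0$ and
$$\langle H_n\Phi\rangle=\sum_i\langle\ell_i^2\,\mathrm{sech}^2(t\ell_i)\rangle,\qquad\langle\Phi^2\rangle=\sum_i\big\langle\ell_id_i\{\Phi(\epsilon)-\Phi(\epsilon-\epsilon_ie_i)\}\big\rangle,$$
where $e_i$ is the $i$th unit vector.

The function $y\tanh(ty)$ has bounded first and second derivatives. Therefore $\|\nabla\Phi(\epsilon)\|\le C\sqrt n$ and $|\partial_i^2\Phi|\le C$. Together with $\|\ell\|\le K\sqrt n$, this gives $\langle\Phi^2\rangle\le Cn$.

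Also, $\sum_i\langle|\ell_i|\rangle\ge2\langle H_n\rangle\ge n\tau$. The terms with $|\ell_i|>2K^2/\tau$ contribute at most $n\tau/2$ to this sum. By Cauchy–Schwarz applied to the remaining terms, $\langle H_n\Phi\rangle\ge cn$. Thus
$$F_n''(t)=n^{-1}\mathrm{Var}(H_n)\ge\frac{\langle H_n\Phi\rangle^2}{n\langle\Phi^2\rangle}\ge c. \qquad\square$$

**Lemma 1.** *Let $G$ have $n$ rows and independent, uniformly sub-Gaussian entries with mean zero and variance one. For symmetric $B$ and $u\ge n$,*
$$\Pr\big\{\|GBG^T-(\mathrm{tr}B)I_n\|>C(\sqrt u\|B\|_F+u\|B\|)\big\}\le2e^{-u}.$$

*Proof.* For a unit vector $x$, the vector $G^Tx$ has independent, standardized, uniformly sub-Gaussian coordinates. Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to $x^TGBG^Tx$, and take a union bound over a $1/4$-net with at most $9^n$ points. $\square$

For normal data we take $\Sigma$ diagonal and write $\mathbf X=\mathbf 1\mu^T+G\Sigma^{1/2}$. Deleting the diagonal of a matrix at most doubles its norm. So Lemma 1 gives $\mathrm E\|A\|^2\le C(1+\|\mu\|^4)$, and $\Pr(\|A\|\le K)\to1$ for some $K$. Changing $A$ by a matrix of norm $\delta$ changes $H/n$ by at most $\delta/2$, and $F_n(t)$ by at most $t\delta/2$.

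With or without normality,
$$\mathrm{Var}(T)=\tfrac12n(n-1)\mathrm{tr}\Sigma^2+n(n-1)^2\mu^T\Sigma\mu=O(n^3),$$
and hence
$$H(\mathbf 1)/n\xrightarrow{P}\tau.\tag{4}$$

We now introduce a mixture model. For $t\bar\sigma<1$, put $a_k=\sigma_kw_t(\sigma_k)$. Draw independent $\tilde\mu_k\sim N(0,\sigma_ka_k/n)$ and independent uniform signs $\xi_i$. Given these, draw $X_i\sim N(\xi_i\tilde\mu,\Sigma)$ independently. Let $Q_t$ be the law of the data, and let $Q_t^+$ be their law given $\xi=\mathbf 1$. Thus $Q_0$ is the null law. The function $F_n$ has the same law under $Q_t$ and $Q_t^+$.

Given $\xi$, the standardized columns with $\sigma_k>0$ are independent $N(0,I_n+a_k\xi\xi^T/n)$. Since $a_k/(1+a_k)=t\sigma_k$,
$$L_t:=\frac{dQ_t}{dQ_0}=\prod_k(1-t\sigma_k)^{1/2}\;\mathrm E_\epsilon\exp\Big(\frac t{2n}\Big\|\sum_i\epsilon_iX_i\Big\|^2\Big).$$
Consequently
$$n^{-1}\log L_t=F_n(t)-\Lambda(t)+t\varrho_n+o(1),\qquad \varrho_n=\frac{\sum_i\|X_i\|^2-n\,\mathrm{tr}\Sigma}{2n^2}.\tag{5}$$
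The $o(1)$ is nonrandom. Under each $Q_{t'}$, the numerator of $\varrho_n$ has mean $O(n)$ and variance $O(n^2)$, so $\mathrm E|\varrho_n|\to0$.

**Lemma 2.** *Suppose $\mathrm{tr}\Sigma^2=O(n)$ and $\bar\sigma<\infty$. For normal data with bounded $\|\mu\|$, and also under each $Q_{t'}$,*
$$\Pr\{|F_n(t)-\mathrm EF_n(t)|>\delta\}\le Ce^{-cn}\quad\text{for every fixed }\delta>0 .$$

*Proof.* Under $Q_{t'}^+$ we may write $\mathbf X=\tilde G\Sigma^{1/2}$, where
$$\tilde G=G+n^{-1}\mathbf 1\mathbf 1^TG\,\mathrm{diag}(\sqrt{1+a_k}-1)$$
is a bounded linear image of $G$. For a fixed mean, put $\tilde G=G$. The gradient of $F_n(t)$ with respect to $\tilde G$ is $tn^{-2}\langle\epsilon\epsilon^T-I_n\rangle\mathbf X\Sigma^{1/2}$.

Hence $F_n(t)$ is $Cn^{-1/2}$-Lipschitz on the convex set $\{\|\mathbf X\Sigma^{1/2}\|\le K\sqrt n\}$. For large $K$, Lemma 1 with $B=\Sigma^2$ shows that the complement of this set has probability $O(e^{-n})$. Gaussian concentration for a Lipschitz extension gives the stated bound about some nonrandom centre. That centre differs from $\mathrm EF_n(t)$ by $o(1)$, because $\mathrm EF_n(t)^2=O(1)$. $\square$

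**Lemma 3.** *Assume normality and (1).*

*(a) Let $\tilde\mu$ be a random mean, independent of $G$, with $\mathrm E\|\tilde\mu\|^4=O(1)$ and $\sum_k\tilde\mu_k^2\delta_{\sigma_k}\to\rho$ weakly in probability. Replacing $\mu$ by $\tilde\mu$ changes $\mathrm EF_n(t)$ by $o(1)$.*

*(b) The data can be coupled with independent processes $H^0$ and $S$ such that*
$$\max_\epsilon|H(\epsilon)-H^0(\epsilon)-S(\epsilon)|=o_P(n),\qquad S(\epsilon)=\frac1{2n}\Big\|\sum_i\epsilon_iU_i\Big\|^2 .$$
*Here $H^0$ is the energy of centred normal data with the same limit $\nu$. The $U_i$ are iid $N(\mu^*,\Sigma^*)$ of dimension $o(n)$, the matrix $\Sigma^*$ is diagonal, and $\sum_l(\mu_l^*)^2\delta_{\sigma_l^*}\to\rho$. The eigenvalues of both covariance matrices are at most $\lambda_{\max}(\Sigma)$.*

*Proof.* For $0<\eta<1$, choose $0<x_0<\dots<x_L$ with $x_0\le\eta$, $x_l\le(1+\eta)x_{l-1}$ and $x_L>\sup_n\lambda_{\max}(\Sigma)$. Round each $\sigma_k\ge x_0$ down to this grid. Remove the part of $\mu$ that lies on eigenvalues below $x_0$, and put its length in a new coordinate of variance zero.

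The length of $\mu$ is unchanged. The matrix $\Sigma$ changes by at most $C\eta\sqrt n$ in Frobenius norm and $C\eta$ in operator norm. The vector $\Sigma^{1/2}\mu$ changes by at most $C\sqrt\eta\|\mu\|$. By Lemma 1, the expected norm of the change in $A$ is at most $C(1+\|\mu\|^2)\sqrt\eta$. After a rotation within each eigenspace, the mean occupies at most $L+1$ coordinates, and its squared entries are the $\rho_n$-masses of the cells of the grid.

For (a), fix $\eta$ and avoid the atoms of $\rho$ when choosing the grid. The two reduced models differ only in these finitely many masses, which have the same limits. Let $n\to\infty$ and then $\eta\to0$.

For (b), take $\eta=n^{-1/2}$ and $L=O(\sqrt n\log n)$. Let $U_i$ consist of the coordinates that carry the mean. Their contribution to the energy is $S(\epsilon)-(2n)^{-1}\sum_i\|U_i\|^2$, and the last term is $O_P(L)=o_P(n)$. $\square$

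The next lemma uses a special case of Theorem 1 of Behne and Reeves (2022), which we now state. Fix $L$ and nonnegative numbers $\lambda_0,\dots,\lambda_L$. Let $\xi$ be uniform on $\{-1,1\}^n$, and let $v_l\sim N(0,I_{n_l})$ with $n_l/n\to\gamma_l\in(0,\infty)$. Observe
$$\sqrt{\lambda_0/n}\;\xi\xi^T+W_0\qquad\text{and}\qquad\sqrt{\lambda_l/n}\;\xi v_l^T+W_l,\quad1\le l\le L,$$
where the $W_l$ have iid standard normal entries and all these objects are independent. Then the relative entropy of the observations with respect to pure noise, divided by $n$, converges to
$$\max_{0\le q\le1}\Big\{\frac{\lambda_0q^2}2+\sum_l\gamma_l\psi_G(\lambda_lq)-\Psi(q)\Big\}.\tag{6}$$
Their formula also has a pair of variables for each $v_l$. These are eliminated by convex duality, since $\psi_G$ is convex on $[0,\infty)$ with slope in $[0,1/2]$.

**Lemma 4.** *If $\nu_n\to\nu$, $\bar\sigma<\infty$ and $t\bar\sigma<1$, then $n^{-1}\mathrm E_{Q_t}\log L_t\to D(t)$. Moreover, $D(t)=0$ if $s(t)\le1$, and $D(t)>0$ if $s(t)>1$.*

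*Proof.* Regard the columns as conditionally independent observations of $\xi$. Suppose we add an observation $Y$ whose likelihood ratio against pure noise is $\ell_\xi(Y)$. By the chain rule, the relative entropy increases by $\mathrm E\varphi(\langle\ell_\epsilon(Y)\rangle)$. Here $\varphi(x)=x\log x$, the brackets denote the posterior given the earlier observations, and $Y$ is taken to be independent noise. For $x\ge0$,
$$|\varphi(x)-(x-1)-(x-1)^2/2|\le C|x-1|^3 .$$

For a column with parameter $a\le1/4$, we have $\mathrm E_Y\ell_\epsilon\ell_{\epsilon'}=(1-a^2R^2)^{-1/2}$. For the matrix observation $a(\sqrt2n)^{-1}\xi\xi^T+W$, the same expectation is $\exp(a^2R^2/2)$. In both cases $\mathrm E_Y|\ell_\epsilon-1|^3\le Ca^3$. Hence both increments equal $a^2\mathrm E\langle R^2\rangle/4+O(a^3)$.

Fix $\eta\le1/4$, and replace the columns with $a_k\le\eta$ by such matrix observations, one at a time. Since $\sum_ka_k^2=O(n)$, the total error is $O(\eta n)$. By sufficiency, the new observations combine into one, with $\lambda_0=(2n)^{-1}\sum_{a_k\le\eta}a_k^2$.

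There are $O(n)$ remaining columns. The relative entropy is nondecreasing in $\lambda_0$ and in each $a_k$, by data processing with the map $Y\mapsto cY+\sqrt{1-c^2}Y'$, where $Y'$ is fresh noise. We can therefore sandwich it by rounding the remaining $a_k$ up and down to a geometric grid of ratio $1+\eta$, and $\lambda_0$ to multiples of $\eta$. Pass to a subsequence along which the group proportions converge and the rounded $\lambda_0$ is constant. Groups of size $o(n)$ may be dropped, since by Jensen's inequality one column contributes at most $\psi_G(a_k)$.

Now (6) applies. The first two terms in its braces equal $\Xi_t(q)+O(\eta)$, uniformly in $q$. Letting $\eta\to0$ proves the convergence.

The function $\psi(y)$ is the relative entropy of $\sqrt y\,\xi_1+Z$ with respect to $Z$. The maximum entropy property of the normal law gives $\psi\ge\psi_G$. Also $\psi'(y)=\frac12\mathrm E\tanh(y+\sqrt yZ)\le y/2$, because $x-\tanh x$ is odd and increasing. Thus $\psi_G(y)\le\psi(y)\le y^2/4$, and so
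$$q^2/4\le\Psi(q)\le-\{q+\log(1-q)\}/2=q^2/4+O(q^3).$$
Finally, $\Xi_t(q)\le s(t)q^2/4$ and $\Xi_t(q)=s(t)q^2/4+O(q^3)$. The last assertion follows. $\square$

**Lemma 5.** *Under the conditions of Lemma 4, let the data have law $Q_0$. Then $F_n(t)\le\Lambda(t)+o_P(1)$. If $s(t)\le1$, then $F_n(t)\xrightarrow{P}\Lambda(t)$. If $s(t)>1$, then $\limsup\mathrm EF_n(t)<\Lambda(t)$.*

*Proof.* The first claim follows from (5), $\mathrm E_{Q_0}L_t=1$ and Markov's inequality. For the others we compare $Q_0$ with $Q_t$, as in the planting argument of Achlioptas and Coja-Oghlan (2008). By (5) and Lemmas 2 and 4, $F_n(t)$ concentrates at $\Lambda(t)+D(t)$ under $Q_t$, with exponentially small exceptional probability.

Suppose $D(t)=0$. Let $\mathcal E=\{|F_n(t)-\mathrm E_{Q_0}F_n(t)|>\delta\}$. The entropy inequality and Lemma 2 give
$$Q_t(\mathcal E)\le\frac{\mathrm E_{Q_t}\log L_t+\log2}{\log\{1/Q_0(\mathcal E)\}}\to0 .$$
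Hence $\mathrm E_{Q_0}F_n(t)\to\Lambda(t)$.

Suppose $D(t)>0$. Let $\mathcal E=\{|F_n(t)-\Lambda(t)|\le\delta,\ |\varrho_n|\le\delta\}$ with $\delta<D(t)/2$. By (5),
$$Q_0(\mathcal E)\le e^{(2+t)\delta n}Q_t\{F_n(t)\le\Lambda(t)+D(t)/2\}$$
for large $n$. This tends to zero if $\delta$ is small. By Lemma 2, $\Lambda(t)$ is therefore not a limit point of $\mathrm E_{Q_0}F_n(t)$. $\square$

Let $W(\epsilon)=(2n)^{-1/2}\sum_{i,j}g_{ij}\epsilon_i\epsilon_j$, with iid standard normal $g_{ij}$. For a probability measure $\pi$ on $\{-1,1\}^n$, write $\pi(f)=\int f\,d\pi$. The next lemma uses the interpolation of Guerra (2001) to bound the response of $\pi$ to a weak random field.

**Lemma 6.** *Suppose $n^{-1}\mathrm E\log\pi(e^{\beta W})\ge\beta^2/4-\delta$, where $\beta>0$ and $\delta\ge0$. Let $\zeta_i$ be iid with mean zero, variance $V$ and $\mathrm E|\zeta_i|^3\le K$. Then, for $|h|\le1$,*
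$$\big|n^{-1}\mathrm E\log\pi(e^{h\zeta^T\epsilon})-Vh^2/2\big|\le\delta+C|h|^3,\qquad\mathrm{Var}\big\{\log\pi(e^{h\zeta^T\epsilon})\big\}\le Cn,$$
*where $C$ depends only on $\beta$ and $K$.*

*Proof.* The first and third partial derivatives of $\log\pi(e^{h\zeta^T\epsilon})$ in $\zeta_i$ are $O(|h|)$ and $O(|h|^3)$. The Efron–Stein inequality gives the variance bound. Lindeberg's replacement lets us take $\zeta$ normal, at a cost of $C|h|^3$.

Put $v=Vh^2$. Jensen's inequality gives the upper bound $v/2$. The fields $\beta W$ and $h\zeta^T\epsilon$ have covariances $n\beta^2R^2/2$ and $nvR$. Gaussian interpolation between them gives
$$\frac1n\mathrm E\log\frac{\pi(e^{\beta W})}{\pi(e^{h\zeta^T\epsilon})}=\frac{\beta^2}4-\frac v2-\frac12\int_0^1\mathrm E\Big\langle\frac{\beta^2R^2}2-vR\Big\rangle_u du\le\frac{\beta^2}4-\frac v2+\frac{v^2}{4\beta^2}.$$
This is the lower bound. $\square$

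**Lemma 7.** *Let $(U_i,V_i)$ be iid pairs of random vectors with $\mathrm EU_iU_i^T\preceq\Omega$ and $\mathrm EV_iV_i^T\preceq\Omega$. Then*
$$\mathrm E\max_\epsilon\Big|\sum_{i\ne j}\epsilon_i\epsilon_jU_i^TV_j\Big|\le4n^2\|\Omega\|+16n^{3/2}\|\Omega\|_F .$$

*Proof.* The sum is four times the average, over subsets $\mathcal I$, of the sums over $i\in\mathcal I$ and $j\notin\mathcal I$. Fix $\mathcal I$, so that the $U_i$ and $V_j$ involved are independent. For any compact set $\mathcal S$, symmetrization and contraction give
$$\mathrm E\sup_{x\in\mathcal S}\sum_i|U_i^Tx|\le n\sup_{x\in\mathcal S}\|\Omega^{1/2}x\|+2\,\mathrm E\sup_{x\in\mathcal S}\sum_i\xi_iU_i^Tx,$$
where the $\xi_i$ are independent signs. Apply this conditionally, with $\mathcal S=\{\sum_j\epsilon_jV_j\}$. The last term has expectation $2\sum_j\mathrm E|V_j^T\sum_i\xi_iU_i|\le2n^{3/2}\|\Omega\|_F$. For the first term, the same inequality applied to the $V_j$ gives
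$$\mathrm E\max_\epsilon\Big\|\Omega^{1/2}\sum_j\epsilon_jV_j\Big\|=\mathrm E\sup_{\|y\|=1}\sum_j|V_j^T\Omega^{1/2}y|\le n\|\Omega\|+2\sqrt n\|\Omega\|_F .\qquad\square$$

For normal data, the functions $\mathrm EF_n$ are convex and uniformly Lipschitz. To prove a convergence in probability, we may therefore pass to a subsequence along which $\mathrm EF_n$ converges to a convex function $F$. By Lemma 2, we may further assume that, almost surely, $F_n\to F$, (4) holds and $\|A\|\le K$ eventually. If $F\le f$ near $\theta$, with $F(\theta)=f(\theta)$ and $f$ differentiable, then convexity forces $F$ to be differentiable at $\theta$ with $F'(\theta)=f'(\theta)$. Proposition 1 now yields the following criterion:
$$\begin{gathered}\text{if }F\le f\text{ near }\theta,\quad F(\theta)=f(\theta)\quad\text{and}\quad f'(\theta)=\tau,\\ \text{then}\quad-n^{-1}\log p_R\to\theta\tau-f(\theta).\end{gathered}\tag{7}$$

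**Proof of Theorem 1.** Under $Q_0$, the variable $T/n$ is distributed as $(2n)^{-1}\sum_k\sigma_k\{(n-1)\chi^2_{1,k}-\chi^2_{n-1,k}\}$, with independent chi-squared variables. Hence
$$\frac1n\log\mathrm E_{Q_0}e^{tT/n}=-\frac1{2n}\sum_k\Big[\log\Big(1-\frac{n-1}nt\sigma_k\Big)+(n-1)\log\Big(1+\frac{t\sigma_k}n\Big)\Big]\to\Lambda(t).$$
Proposition 1(a) and (4) give the limit for $p_O$.

For $p_R$, use Lemma 3(b), and let $F_n^0$ be the free energy of $H^0$. The law of the process $H^0$ is unchanged when its argument is multiplied coordinatewise by a fixed sign vector. When studying the distribution of $H^0+S$ under $\mathrm P_\epsilon$, we may therefore replace $U_i$ by $\xi_iU_i$, with independent uniform signs $\xi_i$. We do so from now on.

Write $\bar\xi=n^{-1}\sum_i\xi_i$ and $b_n(t)=\sum_l(\mu_l^*)^2w_t(\sigma_l^*)$, so that $b_n(t)\to b(t)$. For each $\epsilon$, a Gaussian integral gives
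$$\mathrm Ee^{tS(\epsilon)}=\prod_l(1-t\sigma_l^*)^{-1/2}\;\mathrm E\exp\{nb_n(t)\bar\xi^{\,2}/2\}.$$
The product is $e^{o(n)}$, and $\Pr(\bar\xi=x)\le\exp\{-n(x^2/2+x^4/12)\}$. Hence
$$n^{-1}\log\mathrm Ee^{tS(\epsilon)}\le\tfrac34\{b(t)-1\}_+^2+o(1).$$
Using $S\ge0$, and Markov's inequality conditionally on $H^0$, we obtain
$$F_n^0(t)-o_P(1)\le F_n(t)\le F_n^0(t)+\tfrac34\{b(t)-1\}_+^2+o_P(1).\tag{8}$$

*Case (i).* By (8) and Lemma 5, $F(\theta)=\Lambda(\theta)$ and $F(t)\le\Lambda(t)+C(t-\theta)^2$ near $\theta$. Apply (7).

*Case (ii).* By (8) and Lemmas 2 and 5, there is a $\delta>0$ such that $F_n(\theta)\le\Lambda(\theta)-2\delta$ with probability tending to one. Chernoff's inequality gives $n^{-1}\log p_R\le F_n(\theta)-\theta H(\mathbf 1)/n$, and (4) completes the argument.

*Case (iii).* Near the level $\tau$, raising $H^0/n$ by $\Delta$ costs about $\theta\Delta$ in the exponent. We show that the same increase is cheaper to obtain from $S$.

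*Step 1: a direction of large variance.* Let $v_l=w_\theta(\sigma_l^*)\mu_l^*$ and $\zeta_i=\xi_iv^TU_i/\|v\|$. The $\zeta_i$ are iid and centred, have bounded third absolute moments, and are independent of $H^0$. Moreover,
$$S(\epsilon)\ge(\zeta^T\epsilon)^2/(2n).$$
Since $v^T(\theta^{-1}I-\Sigma^*)v=v^T\mu^*=b_n(\theta)$,
$$\mathrm{Var}(\zeta_i)=\frac1\theta+\frac{b_n(\theta)^2-b_n(\theta)}{\|v\|^2}\to V:=\frac1\theta+\frac{b^2-b}{\int w_\theta^2\,d\rho}>\frac1\theta .$$

*Step 2: the response on an energy shell.* Fix $\beta>0$ with $s+\beta^2<1$. We claim that, for $0<t\le\theta$ and an independent $W$,
$$n^{-1}\log\mathrm E_\epsilon e^{tH^0+\beta W}\xrightarrow{P}\Lambda(t)+\beta^2/4 .\tag{9}$$
To see this, append to the centred data $N$ independent normal coordinates of variance $(\beta/t)\sqrt{n/N}$. For fixed $n$ and $N\to\infty$, their contribution to $tH^0$ converges in law to $\beta W$ without its diagonal part. That part is $O_P(1)$ and does not depend on $\epsilon$. Let $N=N_n$ grow fast enough. The new coordinates add $(\beta/t)^2\delta_0$ to $\nu$, so they add $\beta^2$ to $s(t)$ and $\beta^2/4$ to $\Lambda(t)$. Lemma 5 now gives (9). It also gives (9) with $\beta=0$.

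For $0<t<\theta$ and $\delta>0$, define
$$\mathcal A=\{\epsilon:|H^0(\epsilon)/n-\Lambda'(t)|\le\delta\}.$$
Since (9) holds in a neighbourhood of $t$, Chernoff's inequality shows that it remains true when $\mathbf 1_{\mathcal A}$ is inserted in the expectation. The same holds for $\beta=0$.

Let $\pi$ be the probability measure proportional to $\mathbf 1_{\mathcal A}e^{tH^0}$, which is defined with probability tending to one. Then $n^{-1}\log\pi(e^{\beta W})\to\beta^2/4$ in probability. Given $H^0$, this variable has variance $O(1/n)$, so its conditional mean has the same limit in probability. Lemma 6 yields
$$\big|n^{-1}\log\pi(e^{h\zeta^T\epsilon})-Vh^2/2\big|\le C|h|^3+o_P(1),\qquad|h|\le1,\tag{10}$$
where $C$ does not depend on $t$ or $\delta$.

*Step 3: counting sign vectors.* Since $V>1/\theta$, we can choose $\kappa\in(0,1)$ such that
$$\theta':=\frac{1+3\kappa}{(1-\kappa)^2V}<\theta .$$
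Let $h>0$ be small, and tilt $\pi$ by $e^{h\zeta^T\epsilon}$. Apply Chernoff's inequality, using (10) at $h$ and $(1\pm\kappa)h$. The tilted probability of $\{|\zeta^T\epsilon/n-Vh|>\kappa Vh\}$ is at most
$$2\exp\{-n(V\kappa^2h^2/2-Ch^3-o_P(1))\},$$
which tends to zero. Put $\Delta=(1-\kappa)^2V^2h^2/2$. Undoing the tilt gives, for all sufficiently small $h$,
$$n^{-1}\log\pi(S\ge n\Delta)\ge-(1+2\kappa)Vh^2/2-Ch^3-o_P(1)\ge-\theta'\Delta-o_P(1).$$

Fix $h$ so small that, in addition, $\Lambda'(t_0)=\tau-\Delta$ for some $t_0\in(\theta',\theta)$. For $0<\delta<\Delta/2$, choose $t\in(t_0,\theta)$ with $\Lambda'(t)=\tau-\Delta+2\delta$. On $\mathcal B=\mathcal A\cap\{S\ge n\Delta\}$ we have $H^0+S\ge n(\tau+\delta)$. Also,
$$\mathrm P_\epsilon(\mathcal B)\ge\pi(\mathcal B)\exp\big[n\{\Lambda(t)-t\Lambda'(t)-t\delta-o_P(1)\}\big].$$
By (4), Lemma 3(b) and the inequality $t\tau-\Lambda(t)\le J$,
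$$-n^{-1}\log p_R\le J-(t_0-\theta')\Delta+3\theta\delta+o_P(1).$$
Taking $\delta$ small proves (iii). $\square$

Corollary 1 follows by choosing $r$ strictly between $J$ and $J+\delta$ in case (ii), and strictly between $J-\delta$ and $J$ in case (iii).

**Proof of Theorem 2.** Under $Q_\theta^+$, the random measure $\sum_k\tilde\mu_k^2\delta_{\sigma_k}$ has mean $w_\theta\nu_n$. Its integral against a bounded function has variance $O(1/n)$. By (3), it converges weakly to $\rho$ in probability. Lemma 3(a) therefore gives $\mathrm EF_n(t)-\mathrm E_{Q_\theta}F_n(t)\to0$ for each $t$.

Relative entropy is nonnegative, so $\mathrm E_{Q_\theta}\log L_t\le\mathrm E_{Q_\theta}\log L_\theta$. This is the special property of the line of Nishimori (1981). By (5) and Lemma 4,
$$F(t)\le\Lambda(t)+D(\theta)\quad\text{near }\theta,\qquad\text{with equality at }t=\theta .$$
Now (7) gives the limit, and Lemma 4 gives the sign of $D(\theta)$. $\square$

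**Proof of Theorem 3.** As in Lehmann and Stein (1949), we compare the alternative with its average over sign changes. The law $Q_\theta$ is a mixture of iid samples from the symmetric laws $\frac12N(\tilde\mu,\Sigma)+\frac12N(-\tilde\mu,\Sigma)$. Hence $\mathrm E_{Q_\theta}\phi_n\le e^{-rn}$.

By (4), (5) and Lemmas 2 and 4,
$$\frac1n\log\frac{dQ_\theta^+}{dQ_\theta}=\frac{\theta H(\mathbf 1)}n-F_n(\theta)\to\theta\tau-\Lambda(\theta)-D(\theta)=I$$
in $Q_\theta^+$-probability. Therefore
$$\mathrm E_{Q_\theta^+}\phi_n\le e^{n(I+r)/2}e^{-rn}+o(1)\to0 .$$
The left side is the power of $\phi_n$ averaged over $\tilde\mu$. Since $\sum_k\tilde\mu_k^2\delta_{\sigma_k}\to\rho$ in probability, we can select a nonrandom sequence of means with both required properties. $\square$

**Proof of Theorem 4.** Rescale so that $\mathrm{tr}\Sigma^2=n$. Then $\bar\sigma=0$, $\nu=\delta_0$, $\rho=\sqrt\lambda\,\delta_0$ and $\theta=\sqrt\lambda$. Also $J=\lambda/4$, $s=\lambda$ and
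$$\Xi_\theta(q)=\frac{\lambda q^2}4=\max_{y\ge0}\Big\{\frac{qy}2-\frac{y^2}{4\lambda}\Big\}.$$
Since $\psi$ is convex with slope in $[0,1/2]$, duality gives $D(\theta)=\max_{y\ge0}\{\psi(y)-y^2/(4\lambda)\}$. So Theorem 2 proves the result for normal data.

Its proof also shows that every subsequential limit $F$ is differentiable at $\theta$ with derivative $\tau$, and is strictly convex near $\theta$. By (4) and Proposition 1(a), it is enough to prove that $F_n(t)$ differs from its expectation under normality by $o_P(1)$.

*Truncation.* Truncate the coordinates of $Z_i$ at a fixed level and standardize them again. By the fourth moment bound, each coordinate changes by at most $\delta$ in $L^2$, where $\delta\to0$ as the level increases. Write $X_i=X_i'+V_i$, where $X_i'$ is the truncated observation. Then $\mathrm EV_iV_i^T\preceq\delta^2\Sigma$ and
$$X_i^TX_j-X_i'^TX_j'=V_i^TX_j+X_i'^TV_j .$$
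Lemma 7 with $\Omega=\Sigma+\mu\mu^T$ shows that $\max_\epsilon|H(\epsilon)-H'(\epsilon)|$ has expectation at most $C\delta n$, where $H'$ is the truncated energy and $C$ does not depend on the level. We may thus assume that the innovations are bounded.

*Replacement of one row.* We replace the $Z_i$ by standard normal vectors, one at a time. Given the other rows, $nF_n(t)$ equals a constant plus $f(Z_i)$, where
$$f(z)=\log\langle\cosh(c_\epsilon+v_\epsilon^Tz)\rangle,\qquad c_\epsilon=\frac tn\sum_{j\ne i}\epsilon_j\mu^TX_j,\qquad v_\epsilon=\frac tn\sum_{j\ne i}\epsilon_j\Gamma^TX_j .$$
The brackets denote the Gibbs measure of the other rows.

Fix $\eta>0$. We claim that, outside an event of probability $O(e^{-cn})$ determined by the other rows,
$$\max_\epsilon|c_\epsilon|\le C,\qquad\max_\epsilon\|v_\epsilon\|\le C,\qquad\max_\epsilon\|v_\epsilon\|_\infty\le\eta,\tag{11}$$
where $C$ does not depend on $\eta$. With row $i$ omitted from $\mathbf X$, these maxima are at most $t/\sqrt n$ times $\|\mathbf X\mu\|$, $\|\mathbf X\Gamma\|$ and $\max_k\|\mathbf X\Gamma e_k\|$, respectively. The first two bounds follow from Lemma 1.

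For the third, put $d_k=\|\Gamma^T\Gamma e_k\|$. Then $\max_kd_k\le\lambda_{\max}(\Sigma)\to0$, $\sum_kd_k^2=n$ and $\|\Gamma^T\mu\|\to0$. The centred entries of $\mathbf X\Gamma e_k$ are independent and sub-Gaussian with scale $Cd_k$. Markov's inequality with the moment of order $2n$ bounds the failure probability by $\sum_k(Cd_k/\eta)^{2n}$, which is $O(e^{-n})$. This proves the claim.

We always have $0\le f(Z_i)\le(t/n)\sum_{j\ne i}|X_i^TX_j|$, so $\mathrm Ef(Z_i)^4=O(n^2)$. The exceptional event therefore contributes $o(1)$ to the first two moments of $f(Z_i)$.

Suppose that (11) holds. Since $\cosh\ge1$,
$$|\partial_k^3f(z)|\le8\big\langle|v_{\epsilon,k}|^3\cosh(c_\epsilon+v_\epsilon^Tz)\big\rangle .$$
Replace the coordinates of $Z_i$ one at a time by Lindeberg's method. By (11) and sub-Gaussianity, the expected remainder at coordinate $k$ is at most $C\langle|v_{\epsilon,k}|^3\rangle$. These remainders sum to at most $C\eta$. Summing over the rows, we see that $\mathrm EF_n(t)$ differs from its value under normality by at most $C\eta+o(1)$. Here $\eta$ is arbitrary.

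Finally, under (11), the conditional expectation of $f(Z_i)^2$ is at most that of $2e^{f(Z_i)}$, which is bounded. The Efron–Stein inequality over the rows gives $\mathrm{Var}\{F_n(t)\}=O(1/n)$. This completes the proof. $\square$

## References

Achlioptas, D., Coja-Oghlan, A., 2008. Algorithmic barriers from phase transitions. Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 793–802.

Bahadur, R.R., 1971. Some Limit Theorems in Statistics. SIAM, Philadelphia.

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Behne, J.K., Reeves, G., 2022. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. AISTATS. arXiv:2106.11950.

Camilli, F., Contucci, P., Mingione, E., 2026. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618.

Chatterjee, S., 2007. Estimation in spin glasses: a first step. Annals of Statistics 35, 1931–1946.

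Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics 38, 808–835.

Deshpande, Y., Abbe, E., Montanari, A., 2017. Asymptotic mutual information for the balanced binary stochastic block model. Information and Inference 6, 125–170.

Dobriban, E., 2022. Consistency of invariance-based randomization tests. Annals of Statistics 50, 2443–2466.

Guerra, F., 2001. Sum rules for the free energy in the mean field spin glass model. Fields Institute Communications 30, 161–170.

Jing, B.Y., 1994. Bahadur slopes for comparisons of tests based on resampling. Australian Journal of Statistics 36, 355–362.

Kim, I., Balakrishnan, S., Wasserman, L., 2022. Minimax optimality of permutation tests. Annals of Statistics 50, 225–251.

Koning, N.W., 2023. More power by using fewer permutations. arXiv:2307.12832.

Lehmann, E.L., Stein, C., 1949. On the theory of some non-parametric hypotheses. Annals of Mathematical Statistics 20, 28–45.

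Miolane, L., 2017. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Nishimori, H., 1981. Internal energy, specific heat and correlation function of the bond-random Ising model. Progress of Theoretical Physics 66, 1169–1181.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-gaussian concentration. Electronic Communications in Probability 18, no. 82.

Wang, P., 2027. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R., Xu, W., 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109, 1117–1132.

Wang, R., Xu, X. A randomization test for mean vector in high dimension. Manuscript.

Zhao, J.Y., 2011. The Hopfield model with superlinearly many patterns. arXiv:1108.4771.
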